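# Almost Everywhere Efficient Allocation Rules for the Multiarmed Bandit Problem with Multiple Plays: Analytic Families of Restless Markovian Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**—At each stage $m$ of $N$ finite Markov chains are played. A chain may keep moving while it is idle, and its state is seen only when it is played. The transition matrices have known supports and depend analytically on an unknown configuration $C$. They are irreducible and aperiodic, except that an idle chain is also allowed to stay frozen. The regret $R_t(C)$ is measured against the best dynamic rule that knows $C$. We define a constant $c(C)\in[0,\infty]$ by linear programs in Kullback–Leibler numbers. Every rule satisfying a weakened form of uniform goodness has $\liminf R_t(C)/\log t\ge c(C)$ at every $C$. We prove that one such rule has $R_t(C)/\log t\to c(C)$ at Lebesgue almost every $C$, and at every $C$ if the family is countable. For the frozen chains of Anantharam, Varaiya and Walrand, $c(C)$ is their constant.

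## I. INTRODUCTION

Anantharam, Varaiya and Walrand [1], building on Lai and Robbins [2], found the exact rate of growth of the regret when $m$ of $N$ Markov chains are played at each stage and the others stay frozen. We treat the same problem for chains that may go on moving unobserved. The best rule for known parameters then need not play $m$ fixed arms. It solves a partially observed control problem, and we measure regret against that solution.

Let $1\le m<N$. Each arm has the finite state space $X$. When arm $j$ is played in state $x$, it reveals $x$, pays a known reward $r_j(x)\in[0,1]$, and moves according to $P_j(C)$. When it is not played, it moves according to $Q_j(C)$. The arms move independently, and the configuration $C\in\mathcal C$ is unknown. We make two assumptions.

**(1.1)** The positions of the positive entries of $P_j(C)$ and $Q_j(C)$ do not depend on $C$. Each $P_j$ is irreducible and aperiodic. Each $Q_j$ is either irreducible and aperiodic, or the identity.

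**(1.2)** $\mathcal C$ is a disjoint union of countably many connected open subsets of Euclidean spaces. On each of these components the matrix entries are real analytic.

"Almost every" refers to Lebesgue measure on each component. Components of dimension zero are allowed and have positive mass. The choice $Q_j=I$ gives the rested arms of [1], and $Q_j=P_j$ gives the usual uncontrolled restless arms.

Under (1.1) and (1.2), we show that $c(C)$, defined in (2.7), is the optimal coefficient of $\log t$ at almost every $C$. Theorem 3.1 gives the lower bound at every $C$, for a class of rules which we call reliable and which contains all uniformly good rules. Theorem 5.1 gives a single reliable rule that attains the bound almost everywhere. We assume no gap between optimal and suboptimal actions, no uniqueness or finite memory of the optimal policy, and no prior bound on the parameters.

The result has the following limits. The rule is shown to exist, but it is not a practical algorithm. On the exceptional null set we prove only that it is reliable. We prove that $c(C)$ is finite in the cases of Section VI, but not for every family. For the rested one-parameter families of [1], that paper needs neither analyticity nor an exceptional set, and it is not superseded there.

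For rested exponential families, Moulos [3] gave a finite-time version of [1]. For restless arms, logarithmic regret is known against the best fixed arms [4], [5] and, under a uniform gap condition, against the myopic policy [6]. Against the optimal policy, Ortner *et al.* [7] obtained order $\sqrt t$ up to logarithms. The closest work on our model is by Tekin and Liu [8]. For $m=1$ and positive $Q_j=P_j$, they obtain order $\log t$ under further assumptions, including a known bound on a function of the parameters. They do not identify the constant. Exact constants are known for controlled chains with a prescribed collection of control laws [9], [10], and for finite, fully observed, communicating decision processes [11], [12]. Our program adapts the one over invariant measures of Boone and Maillard [11]. The new difficulty is that the player's state space is infinite and the gaps between actions may accumulate at zero. Section IV deals with this.

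## II. SETUP

An *action* is a set of $m$ arms. *Random play* draws actions independently and uniformly. The letter $K$ denotes a positive constant that may change from line to line.

Suppose arm $j$ was last played $d\ge1$ stages ago and showed $x$. Playing it now is said to *observe the link* $\ell=(j,x,d)$. Given the past, the outcome has law

$$p_\ell^C=(P_jQ_j^{d-1})(x,\cdot),\tag{2.1}$$

and the outcomes of different arms are independent. For a set $D$ of links, let $\|C-C'\|_D$ be the supremum over $\ell\in D$ of the total variation distance between $p^C_\ell$ and $p^{C'}_\ell$. If it is zero, $C$ and $C'$ *agree on* $D$. We omit $D$ when it is the set of all links, and use the same notation for empirical laws.

Let $\epsilon_L$ be the supremum of the distances between the laws of $(j,x,d)$ and $(j,x,d')$ over $j$, $x$ and $d,d'\ge L$. The following hold uniformly on compact subsets of $\mathcal C$.

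**(2.2)** The positive entries of $p_\ell^C$ are bounded below, and their first two derivatives in $C$ are bounded, uniformly in $\ell$. Also $\epsilon_L\to0$.

This is clear if $Q_j=I$. Otherwise $Q_j^d$ converges geometrically to a positive matrix with equal rows. Any derivative $\dot Q_j$ has zero row sums, so $\dot Q_jQ_j^d$ decays geometrically, and the product rule gives the bounds on derivatives.

As in [7], [8], the player's *state* is $s=((x_j,d_j))_{j\le N}$, the list of last observations and lags. In the state space $\mathcal S$ the $x_j$ are arbitrary, and the lag vector is any one produced by a finite sequence of actions that uses every arm. Play starts in a known state $s_1\in\mathcal S$, as it would after an initial sample. Write $r(s,a)$ and $p(s'|s,a)$ for the mean reward and transition probabilities under $C$. Put $|s|=\max_jd_j$ and $[s]_L=((x_j,\min(d_j,L)))_j$.

*Lemma 2.1:* Under random play, the time to reach a given $s\in\mathcal S$ has a geometrically bounded tail. The bound is uniform in the starting state and in $C$ on compact sets.

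*Proof:* Choose $n$ with $P_j^n>0$ for all $j$. Take a sequence of actions in which each arm is at some point played $n$ times in a row, and follow it by a sequence that uses every arm and produces the lags of $s$. The transition matrix of arm $j$ up to its last play is a product of copies of $P_j$ and $Q_j$ containing the factor $P_j^n$. It is positive, because neither matrix has a zero row or column. So this fixed sequence leads to $s$ with probability bounded below, whatever the present states of the arms. □

*Lemma 2.2:* For each $C$ there are a number $g=g(C)$ and a function $h$ on $\mathcal S$ such that

$$\Delta(s,a):=g+h(s)-r(s,a)-\sum_{s'}p(s'|s,a)h(s')\tag{2.3}$$

satisfies $\min_a\Delta(s,a)=0$. Uniformly on compact sets, $|h|\le K$, and $|\Delta(s,a)-\Delta(s',a)|\le K\epsilon_L$ whenever $[s]_L=[s']_L$.

*Proof:* We use the vanishing discount method [13]. Let $v$ be the optimal value with discount factor $\beta<1$, and let $\Omega=\sup v-\inf v$. Since $(1-\beta)v\le m$, Lemma 2.1 gives $v(s')-\inf v\le K(s')$, independently of $\beta$.

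Let $[s]_L=[s']_L$. From $s'$, copy the optimal actions from $s$, coupling the observations maximally, and play optimally once they differ. They can first differ only at the first play of some arm. Hence

$$|v(s)-v(s')|\le N\epsilon_L(m+\Omega).$$

Choose $L$ with $N\epsilon_L\le1/2$, and one representative $s'$ for each of the finitely many values of $[s]_L$. Then $\Omega\le(m+\Omega)/2+K$, so $\Omega$ is bounded independently of $\beta$. Along a sequence $\beta\to1$, the numbers $(1-\beta)v(s_1)$ converge to some $g$, and $v-v(s_1)$ converges pointwise to some $h$. The discounted optimality equation and the displayed inequality pass to the limit and give the assertions. □

Let $S_t$ be the total reward of a possibly randomized rule, and $(s_u,a_u)$ its state and action at stage $u$. By (2.3),

$$S_t+\sum_{u\le t}\Delta(s_u,a_u)-tg+h(s_{t+1})-h(s_1)\tag{2.4}$$

is a martingale with bounded increments. The regret $R_t(C)$ is the largest value of $E_CS_t$ over all rules, less its value for the rule in use. Thus

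$$R_t(C)=tg(C)-E_CS_t+O(1)=E_C\sum_{u\le t}\Delta(s_u,a_u)+O(1).\tag{2.5}$$

Under another configuration $C'$, the increments of (2.4) have conditional means of size at most $K\|C-C'\|$. So $|g(C)-g(C')|\le K\|C-C'\|$ on compact sets.

Both lemmas also apply to the problem with only the arms in a set $J$, where $|J|\ge m$. Its state space is $\mathcal S_J$ and its gain is $g_J\le g$. From any start, a rule using only $J$ earns at most $tg_J+K$ in expectation. To see this, pretend that the start lies in $\mathcal S_J$ and update it with the actual observations. The martingale property in (2.4) then fails only at the first play of each arm.

A rule is *uniformly good* if $R_t(C)=o(t^\alpha)$ for all $C$ and all $\alpha>0$. We call it *reliable* if

$$P_C\{S_t\le(g(C)-\epsilon)t\}=o(t^{\alpha-1})\quad\text{for all }C\text{ and all }\epsilon,\alpha>0.\tag{2.6}$$

Every uniformly good rule is reliable, by Markov's inequality for $\sum\Delta$ and Chebyshev's inequality for (2.4).

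A *flow* for $C$ is a summable function $\eta(s,a)\ge0$ with

$$\sum_a\eta(s',a)=\sum_{s,a}\eta(s,a)p(s'|s,a)\quad\text{for all }s'.$$

Any way of playing from $s_1$ back to $s_1$ in finite mean time gives a flow, namely the expected number of uses of each pair. Let $\eta(\ell)$ be the mass of the pairs that observe $\ell$. The *cost* of $\eta$ and its *information* against $C'$ are

$$\rho(\eta)=\sum_{s,a}\eta(s,a)[g(C)-r(s,a)]\ge0,\qquad I(\eta,C')=\sum_\ell\eta(\ell)\sum_yp^C_\ell(y)\log\frac{p^C_\ell(y)}{p^{C'}_\ell(y)}.$$

By (2.2), $I$ is continuous in $C'$. It is also continuous in $\eta$ for the $\ell^1$ norm, uniformly for $C'$ in a compact set. Define

$$c(C)=\sup_B\ \inf\{\rho(\eta):\ \eta\text{ is a flow for }C,\ I(\eta,C')\ge1\text{ for all }C'\in B\},\tag{2.7}$$

where $B$ ranges over the compact subsets of $\{C':g(C')>g(C)\}$.

*Lemma 2.3:* Suppose that in any $V$ consecutive stages the link $\ell$ is observed with conditional probability at least $\delta>0$. The probability that its empirical law is farther than $z$ from $p_\ell^C$ at some stage $u'\ge u$ is at most $Ke^{-uz^2/K}$. Here $K$ depends only on $V$, $\delta$ and $|X|$.

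*Proof:* We may take $z\le1$ and $u$ large. Except with probability $Ke^{-u/K}$, the link is observed at least $u/K$ times before stage $u$. Its successive outcomes are i.i.d. Apply Hoeffding's maximal inequality to all sample sizes at least $u/K$. □

## III. A LOWER BOUND FOR THE REGRET OF A RELIABLE RULE

*Theorem 3.1:* Assume (1.1) and (1.2). For every reliable rule, in particular every uniformly good rule, and every $C\in\mathcal C$,

$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge c(C).$$

*Proof:* Follow the rule for $t$ stages, and then play at random until the state is $s_1$. Let $\eta_t$ be the resulting flow divided by $\log t$. By Lemma 2.1 and (2.5), $\rho(\eta_t)=(R_t(C)+O(1))/\log t$.

Fix $B$ as in (2.7) and $C'\in B$. We use the change of measure of [2], in the form given in [14]. Choose $g(C)<\gamma<g(C')$ and let $A_t=\{S_t\le\gamma t\}$. By (2.4), $P_C(A_t)\to1$. By (2.6), $P_{C'}(A_t)=o(t^{\alpha-1})$ for every $\alpha>0$. The chain rule and the data processing inequality for relative entropy give

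$$I(\eta_t,C')\log t\ge P_C(A_t)\log\frac1{P_{C'}(A_t)}-\log2.$$

So the continuous functions $\min\{1,I(\eta_t,\cdot)\}$ converge to 1 pointwise on $B$. Being bounded, they converge weakly in the Banach space of continuous functions on $B$.

Take a subsequence along which $\rho(\eta_t)$ tends to its lower limit, which we may assume finite. By Mazur's lemma, for each $\epsilon>0$, some convex combination $\eta$ of arbitrarily late terms has $I(\eta,\cdot)\ge1-\epsilon$ on $B$. Then $\eta/(1-\epsilon)$ is feasible in (2.7). Let $\epsilon\to0$ and take the supremum over $B$. □

## IV. CONSTRUCTION OF LEARNERS

Call a rule *asymptotically efficient at* $C$ if $\limsup R_t(C)/\log t\le c(C)$. We first build a countable list of adaptive procedures, called learners. At almost every $C$, one of them loses only $o(\log t)$. Section V shows that finding it costs $c(C)\log t$.

A *restriction* consists of a set $J$ of at least $m$ arms, a set $Z$ of state–action pairs of the problem on $J$, a state $o\in\mathcal S_J$, and a finite set $D$ of links. A *state of* $Z$ is a state occurring in one of its pairs. A rule is *confined to* $Z$ if it uses only pairs of $Z$. We require two properties.

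- **R1:** The state $o$, and every possible successor of a pair in $Z$, is a state of $Z$.
- **R2:** For some $V$, the following holds from every state of $Z$ and for every deterministic rule confined to $Z$. Within the next $V$ stages, a visit to $o$ has positive probability, and so does an observation of any given link of $D$.

These properties do not depend on $C$. By (2.2), the probabilities in R2 are bounded below on compact sets. Let $\Lambda(Z)$ be the set of links observed by pairs of $Z$. A *cycle* runs from $o$ to the next visit to $o$.

Let $\phi$ be a deterministic stationary policy confined to $Z$. Starting with $(s,a)\in Z$ and then following $\phi$, let $A^\phi_{s,a}(C)$ and $T^\phi_{s,a}(C)$ be the mean reward and mean time until $o$ is next reached. Put

$$g_Z(C)=\sup_\phi\frac{A^\phi_{o,\phi(o)}}{T^\phi_{o,\phi(o)}},\qquad q_C(s,a)=\sup_\phi\big[A^\phi_{s,a}-g_Z(C)T^\phi_{s,a}\big].\tag{4.1}$$

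Let $h^Z_C(s)=\max_aq_C(s,a)$, let $\phi_C(s)$ be a maximizer, and let $\Delta^Z_C(s,a)=h^Z_C(s)-q_C(s,a)$. By R2, the dynamic programming operator stopped at $o$ is a $V$-step contraction. Hence $h^Z_C$ is bounded, $h^Z_C(o)=0$, and (2.3) holds on $Z$ with $g_Z$, $h^Z_C$ and $\Delta^Z_C$. All these objects depend on $C$ only through the laws of the links in $\Lambda(Z)$. Also $g_Z\le g_J\le g$.

We shall use the Skolem–Mahler–Lech theorem [15]: over a field of characteristic zero, the set of indices at which a linear recurrence sequence vanishes is eventually periodic.

*Lemma 4.1:* There is a countable family of restrictions such that, for every $C$, some member has $g_Z(C)=g(C)$ and

$$\|C'-C\|_D=0\ \Longrightarrow\ \|C'-C\|_{\Lambda(Z)}=0\qquad\text{for all }C'\in\mathcal C.\tag{4.2}$$

*Proof:* Fix $C$, and let $J$ be minimal with $g_J(C)=g(C)$. We work in the problem on $J$. Choose $\epsilon>0$ smaller than $g-g_{J\setminus\{j\}}$ for every $j\in J$; if $|J|=m$, any $\epsilon$ will do. Let $\phi$ be a stationary policy with $\Delta(s,\phi(s))=0$, and set

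$$Z^0=\{(s,\phi(s')):[s']_L=[s]_L\}.$$

By Lemma 2.2, we can choose $L$ so that $\Delta\le\epsilon$ on $Z^0$. The set $Z^0$ is specified by a finite table.

Suppose a rule confined to $Z^0$ almost surely avoids some $j\in J$ for $V$ stages. Its mean reward is at least $V(g-\epsilon)-K$ and at most $Vg_{J\setminus\{j\}}+K$. This bounds $V$. By (2.2), the waiting time for each arm therefore has a geometric tail, uniformly over starting states and rules confined to $Z^0$. So for some $V_1$, all arms of $J$ are played in the next $V_1$ stages with probability at least $1/2$. The state then lies in the finite set $\mathcal S^1=\{s:|s|\le V_1\}$.

In particular, $\phi$ has a recurrent state $o\in\mathcal S^1$. Let $\mathcal R$ be its recurrent class, and let $\Lambda_0$ be the set of links that $\phi$ observes in $\mathcal R$.

For $\ell=(j,x,d)$, consider the polynomial equations

$$(P'_jQ_j'^{\,d-1})(x,\cdot)=p^C_\ell\tag{4.3}$$

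in real matrices $(P'_j,Q'_j)_j$. Let $\mathcal V$ be the algebraic set they define as $\ell$ ranges over $\Lambda_0$. By Hilbert's basis theorem, a finite set $D\subset\Lambda_0$ already defines $\mathcal V$. Let $\Lambda\supset\Lambda_0$ be the set of links for which (4.3) holds throughout $\mathcal V$.

Fix $j,x$ and one of the finitely many irreducible components of $\mathcal V$. By the Cayley–Hamilton theorem, each coordinate of the difference of the two sides of (4.3) is a linear recurrence sequence in $d$ over the function field of that component. Thus $\{d:(j,x,d)\in\Lambda\}$ is a finite intersection of eventually periodic sets. Only countably many sets $\Lambda$ can therefore arise as $C$ varies.

Choose $\phi$-paths of positive probability from each state of $\mathcal S^1\cap\mathcal R$ to $o$, and from $o$ to an observation of each link of $D$. Let $F\subset\mathcal R$ be the finite set of states on these paths. Delete from $Z^0$

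- the pairs that observe a link outside $\Lambda$,
- the pairs whose state is in $\mathcal S^1\setminus\mathcal R$,
- the pairs $(s,a)$ with $s\in F$ and $a\ne\phi(s)$.

Let $Z$ be the largest subset of the remainder that contains a pair at every possible successor of each of its pairs. It exists because this property is preserved by unions. It contains $(s,\phi(s))$ for every $s\in\mathcal R$, so R1 holds.

A rule confined to $Z$ reaches $\mathcal S^1\cap\mathcal R$ in $V_1$ stages with positive probability, and its actions along the chosen paths are forced. This gives R2. Since $\phi$ is available on $\mathcal R$, we have $g_Z(C)=g(C)$. Since $\Lambda(Z)\subset\Lambda$, (4.2) holds. Finally, the restriction is determined by $\Lambda$ and a finite amount of discrete data. □

The next lemma concerns a closed cube $\Sigma\subset\mathbb R^b$, $b\ge1$. The first step of its proof is a standard quantitative form of Alexandrov's theorem.

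*Lemma 4.2:* Let $f=F_1-F_2$, where $F_1$ and $F_2$ are convex and 1-Lipschitz on $\Sigma$. For each $M>0$, outside a set of $\sigma$ of measure at most $K/M$,

$$|f(\sigma)|\le M|\sigma-\sigma'|^2\quad\text{for all }\sigma'\in\Sigma\text{ with }f(\sigma)f(\sigma')\le0.$$

The constant $K$ depends only on $\Sigma$.

*Proof:* Extend $F_i$ to a convex 1-Lipschitz function on $\mathbb R^b$. Its Laplacian is a positive measure. Let $\nu$ be the restriction of this measure to a fixed ball containing all points within $2\operatorname{diam}\Sigma$ of $\Sigma$. The mass of $\nu$ is at most $K$. Let $\nu^*$ be its Hardy–Littlewood maximal function.

At a point $\sigma$ of differentiability, put $G(y)=F_i(\sigma+y)-F_i(\sigma)-\nabla F_i(\sigma)\cdot y$. This function is convex and nonnegative. For $R\le2\operatorname{diam}\Sigma$, its mean over the sphere $|y|=R$ is

$$\int_0^R\frac{\nu(\text{ball}(\sigma,u))}{\text{area of the sphere of radius }u}\,du\le R^2\nu^*(\sigma).$$

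The value $G(y)$ is at most the mean of $G$ over $\text{ball}(y,|y|)$, and hence at most $2^b$ times its mean over $\text{ball}(0,2|y|)$. So $G(y)\le K\nu^*(\sigma)|y|^2$ for $|y|\le\operatorname{diam}\Sigma$. By the weak type maximal inequality, outside a set of measure $K/M$,

$$|f(\sigma')-f(\sigma)-\nabla f(\sigma)\cdot(\sigma'-\sigma)|\le M|\sigma'-\sigma|^2\quad\text{for all }\sigma'\in\Sigma.\tag{4.4}$$

Next restrict $f$ to a segment of $\Sigma$ parallel to an edge, and suppose first that the $F_i$ are smooth. Then $|f'|\le2$ and $\int|f''|\le4$. Where $f'\ne0$, put $v=Mf/(f')^2$. Then

$$(f'\arctan v)'=\frac M{1+v^2}+f''\Big(\arctan v-\frac{2v}{1+v^2}\Big).$$

Integrate over the components of $\{f'\neq0\}$. The boundary terms vanish except at the two ends of the segment. It follows that

$$\frac M2\,\text{length}\{(f')^2>M|f|\}\le\pi\sup|f'|+3\int|f''|\le K.$$

Mollification and Fatou's lemma remove the smoothness assumption. By Fubini's theorem, $|\nabla f|^2\le bM|f|$ outside a set of measure $K/M$.

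Let $\sigma$ avoid both exceptional sets, let $f(\sigma)f(\sigma')\le0$, and put $z=|\sigma-\sigma'|$. By (4.4),

$$|f(\sigma)|\le|f(\sigma')-f(\sigma)|\le\sqrt{bM|f(\sigma)|}\,z+Mz^2.$$

Hence $|f(\sigma)|\le(b+2)Mz^2$. Replace $M$ by $M/(b+2)$. □

A *slice* for a restriction is a closed cube $\Sigma$ of dimension $b\ge0$ inside a component of $\mathcal C$. It must have rational vertices and edges parallel to the axes, and satisfy

$$|\sigma-\sigma'|\le K\|\sigma-\sigma'\|_D\quad\text{on }\Sigma.\tag{4.5}$$

For $\sigma,\sigma'\in\Sigma$, let $\mathcal L(\sigma,\sigma')$ be the mean under $\sigma$ of $g_Z(\sigma)\cdot\text{length}-\text{reward}$ over one cycle of $\phi_{\sigma'}$. For an integer $H\ge1$, let $\Sigma^H$ be the set of $\sigma\in\Sigma$ such that

$$\Delta^Z_\sigma(s,\phi_{\sigma'}(s))\le H|s|^{N+1}|\sigma-\sigma'|^2\quad\text{for all states }s\text{ of }Z\text{ and all }\sigma'\in\Sigma.\tag{4.6}$$

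*Theorem 4.1:* For every restriction and slice, the following hold.

1) The sets $\Sigma^H$ are compact, and their union has full $b$-dimensional measure in $\Sigma$.

2) For $\sigma\in\Sigma^H$, we have $\mathcal L(\sigma,\sigma')\le KH|\sigma-\sigma'|^2$, and $\mathcal L(\sigma,\sigma')=o(|\sigma-\sigma'|^2)$ as $\sigma'\to\sigma$.

*Heuristics:* After $u$ cycles the estimation error is of order $u^{-1/2}$. An exactly quadratic loss would add a further multiple of $\log t$ to the regret. Part 2) excludes this.

*Proof:* The case $b=0$ is trivial, so let $b\ge1$. By (2.2), the first two derivatives of the probability of a path of length $n$ are at most $Kn^2$ times that probability. By R2, the time to reach $o$ has a uniform geometric tail. So $A^\phi_{s,a}$ and $T^\phi_{s,a}$ are bounded on $\Sigma$ together with their first two derivatives, uniformly in $\phi,s,a$.

Let $T^*$ bound all the $T^\phi_{s,a}$. By (4.1),

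$$q_\sigma(s,a)+T^*g_Z(\sigma)=\sup_{\phi,\psi}\Big[A^\phi_{s,a}+(T^*-T^\phi_{s,a})\frac{A^\psi_{o,\psi(o)}}{T^\psi_{o,\psi(o)}}\Big].$$

The functions in brackets have uniformly bounded first and second derivatives. After adding $K|\sigma|^2$, their supremum is convex and $K$-Lipschitz. Thus each $f(\sigma)=q_\sigma(s,a)-q_\sigma(s,a')$ is a difference of convex functions, with Lipschitz constants independent of $s,a,a'$. In particular $\Delta_\sigma^Z$ is continuous in $\sigma$, so $\Sigma^H$ is closed.

If $a=\phi_\sigma(s)$ and $a'=\phi_{\sigma'}(s)$, then $f(\sigma)=\Delta^Z_\sigma(s,a')\ge0\ge f(\sigma')$. Apply Lemma 4.2 to every triple $(s,a,a')$, with $M=H|s|^{N+1}$. There are $O(d^{N-1})$ states with $|s|=d$. Hence $\Sigma\setminus\Sigma^H$ has measure at most $\sum_sK/(H|s|^{N+1})\le K/H$. This proves 1).

The loss $\mathcal L(\sigma,\sigma')$ is the mean sum of $\Delta^Z_\sigma$ over the cycle. A cycle that visits $s$ has length at least $|s|-|o|$, so the mean number of visits to $s$ is at most $Ke^{-|s|/K}$. Therefore

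$$\frac{\mathcal L(\sigma,\sigma')}{|\sigma-\sigma'|^2}\le KH\sum_s|s|^{N+1}e^{-|s|/K}\,1\{\Delta^Z_\sigma(s,\phi_{\sigma'}(s))>0\}.$$

The series converges even without the indicators. By continuity of $q$, each indicator is zero once $\sigma'$ is close enough to $\sigma$. Dominated convergence gives 2). □

A *learner* consists of a restriction from Lemma 4.1, a slice $\Sigma$, and an integer $H$. There are countably many learners. Before its $u$th cycle, a learner computes the empirical laws $\hat p_u$ of the links in $D$ from its own earlier cycles, using an arbitrary law for an unobserved link. It chooses $\sigma_u\in\Sigma$ to minimize $\|\sigma_u-\hat p_u\|_D$, and plays $\phi_{\sigma_u}$ for one cycle.

The learner *suits* $C$ if (4.2) holds and some $\sigma\in\Sigma^H$ agrees with $C$ on $D$ and has $g_Z(\sigma)=g(C)$. The set of such $C$ is Borel: the second condition is closed, and (4.2) fails on the projection of a $\sigma$-compact set. The *defect*

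$$\gamma(C)=\min_{\sigma\in\Sigma}\big[\,|g(C)-g_Z(\sigma)|+\|C-\sigma\|_{\Lambda(Z)}\big]$$

is continuous, and it vanishes wherever the learner suits $C$.

*Theorem 4.2:* The learners have the following properties.

1) Almost every $C$ is suited by some learner.

2) If a learner suits $C$, the conditional mean $\mathcal L_u$ of $g(C)\cdot\text{length}-\text{reward}$ over its $u$th cycle satisfies

$$E_C\mathcal L_u=o(1/u),\qquad E_C\mathcal L_u^2\le K/u^2,\tag{4.7}$$

where $K$ depends only on the learner.

3) For each learner, compact set $\mathcal K$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $C\in\mathcal K$, $\gamma(C)<\delta$ and $\|\hat p_u-C\|_D\le\delta$, then at each stage of cycle $u$,

$$E_C[\text{reward}+\tilde h(\text{next state})-\tilde h(\text{state})\mid\text{past}]\ge g(C)-\epsilon,\tag{4.8}$$

with $\tilde h=h^Z_{\sigma_u}$.

*Proof:* 1) Fix a component of $\mathcal C$. For finite $D$, let $\Psi_D(C)=(p^C_\ell)_{\ell\in D}$, and let $b_D$ be the largest rank of its derivative on the component. By analyticity, almost every $C$ has rank $b_D$ for every $D$.

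For such a $C$, take the restriction given by Lemma 4.1. Choose $b_D$ coordinates on which the derivative of $\Psi_D$ is injective. By the constant rank theorem, the level set through $C$ is locally a graph over the other coordinates. Fixing those at nearby rational values gives a point $\sigma$ that agrees with $C$ on $D$. A small rational cube around $\sigma$ in the chosen coordinates is a slice $\Sigma$ of dimension $b_D$.

It remains to avoid $\mathcal N=\Sigma\setminus\bigcup_H\Sigma^H$. If $b_D=0$, this set is empty. Otherwise $\Psi_D(\mathcal N)$ has $b_D$-dimensional Hausdorff measure zero, by Theorem 4.1. Near any point of rank $b_D$, some $b_D$ coordinates of $\Psi_D$ form a submersion. So $\Psi_D^{-1}(\Psi_D(\mathcal N))$ is null in the component. Discard these sets for the countably many restrictions and their slices of dimension $b_D$.

2) By (4.2), the learner's cycles have the same law under $C$ as under $\sigma$, and $\mathcal L_u=\mathcal L(\sigma,\sigma_u)$. By (4.5), $|\sigma_u-\sigma|\le K\|\hat p_u-\sigma\|_D$. Lemma 2.3 and R2 give

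$$P\{|\sigma_u-\sigma|>z\}\le Ke^{-uz^2/K}.$$

So $u|\sigma_u-\sigma|^2$ is bounded in $L^2$, and $\sigma_u\to\sigma$ in probability. Theorem 4.1 now gives (4.7).

3) Let $\sigma$ attain the minimum defining $\gamma(C)$. Then $\|\sigma_u-\sigma\|_D\le4\delta$, so $|\sigma_u-\sigma|\le K\delta$. Hence $\|C-\sigma_u\|_{\Lambda(Z)}\le K\delta$ and $g_Z(\sigma_u)\ge g(C)-K\delta$. Computed under $\sigma_u$, the left side of (4.8) equals $g_Z(\sigma_u)$. Under $C$ it differs from this by at most $K\delta$. □

## V. AN ASYMPTOTICALLY EFFICIENT RULE

The rule estimates $C$, selects a learner, and tests the selection as cheaply as possible. Estimation followed by a tailored test goes back to Chernoff [16] and is used in [9], [10]. Deciding among countably many hypotheses outside a null set is in the spirit of Cover [17].

An *experiment* $\xi$ starts at $s_1$ and stops at the first return to $s_1$. For a bounded number of stages it draws actions with rational probabilities depending on its history. After that it plays at random. There are countably many experiments, and their lengths have geometric tails by Lemma 2.1. Let $\eta_\xi$ be the flow of $\xi$ under $C$. It is continuous in $C$ for the $\ell^1$ norm.

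*Lemma 5.1:* Let a restriction have $g_Z(C)=g(C)$, and let $B\subset\mathcal C$ be compact. Let $\eta$ be a flow with $I(\eta,C')>1$ for all $C'\in B$ that agree with $C$ on $D$. For each $\epsilon>0$ there are an experiment $\xi$ and a rational $w>0$ with

$$w\rho(\eta_\xi)<\rho(\eta)+\epsilon,\qquad wI(\eta_\xi,C')>1\quad\text{for all }C'\in B.$$

*Proof:* From $s_1$, play at random within $J$ until the state of the arms in $J$ is $o$. Play $T$ cycles of $\phi_C$, and return to $s_1$ by random play. The cost of this flow is bounded in $T$, and for large $T$ each link of $D$ has mass at least $T/K$. On the compact set $\{C'\in B:I(\eta,C')\le1\}$, the distance $\|C'-C\|_D$ is bounded below. Adding $T^{-1/2}$ times this flow to $\eta$, with $T$ large, therefore makes the information exceed 1 on all of $B$ at arbitrarily small extra cost.

It remains to show that every flow $\eta$ is an $\ell^1$ limit of flows $w\eta_\xi$. By adding a small multiple of the flow of random play, we may assume that $\eta$ is positive. The policy that chooses $a$ with probability proportional to $\eta(s,a)$ gives an irreducible chain with a finite invariant measure. So $\eta$ is a multiple of the flow of that policy's excursion from $s_1$, whose length $\tau$ has finite mean. Switching to random play after $n$ stages changes the excursion flow by at most $E(\tau-n)^++KP\{\tau>n\}$, which tends to zero. Finally, approximate the multiple and the finitely many probabilities by rationals. □

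Number the learners $i=1,2,\dots$, and let $i(C)$ be the first that suits $C$, when there is one. Let the compact sets $\mathcal K_n$ increase to $\mathcal C$. Let $\pi$ be a probability measure on $\mathcal C$ with the same null sets as Lebesgue measure. Take $\delta_{n,i}$ from part 3) of Theorem 4.2, for learner $i$, the set $\mathcal K_n$ and $\epsilon=1/n$. We may assume that it is nonincreasing in $n$.

By inner regularity, choose a compact set $B_{n,i}$ of configurations not suited by learner $i$, such that

$$\pi\{C\notin B_{n,i}: i\text{ does not suit }C\}\le2^{-n-i},\qquad B_{n,i}\supset\{C\in\mathcal K_n:\gamma_i(C)\ge\delta_{n,i}\}.\tag{5.1}$$

A *plan* is a quadruple $(i,\xi,w,C^\circ)$, where $w>0$ is rational and $C^\circ$ belongs to a fixed countable dense subset of $\mathcal C$. It is *admissible* for $C$ at level $n$ if $i=i(C)$ and

$$w[I(\eta_\xi,C')-I(\eta_\xi,C^\circ)]>1\quad\text{for all }C'\in B_{n,i}.\tag{5.2}$$

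The bracket is the mean under $C$ of the log likelihood ratio of $C^\circ$ to $C'$ in one run of $\xi$.

Enumerate the plans. If some plan is admissible, the *$n$-plan of* $C$ is the first admissible one whose cost $w\rho(\eta_\xi)$ is within $1/n$ of the infimum over admissible plans. It is a Borel function of $C$, and it depends on $C$ only through the link laws.

*Lemma 5.2:* If $i(C)$ exists and $c(C)<\infty$, then the $n$-plan of $C$ exists and costs at most $c(C)+1/n$.

*Proof:* Let $i=i(C)$, and let $C'\in B_{n,i}$ agree with $C$ on $D$. Then (4.2) also holds at $C'$, and $C'$ agrees on $\Lambda(Z)$ with the same $\sigma\in\Sigma^H$ as $C$. So $g(C')\ge g_Z(\sigma)=g(C)$. The inequality is strict, since learner $i$ does not suit $C'$.

These $C'$ thus form one of the compact sets in (2.7). So there are flows with information greater than 1 on this set and cost at most $c(C)+\epsilon$, for any $\epsilon>0$. Apply Lemma 5.1, and then take $C^\circ$ close to $C$. □

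By inner regularity again, choose $G_n\subset\mathcal K_n$ to be a finite union of compact sets, on each of which the $n$-plan exists and is constant. We require that $G_n$ omit at most $\pi$-measure $2^{-n}$ of the part of $\mathcal K_n$ where the $n$-plan exists.

The rule proceeds in rounds $k=k_1,k_1+1,\dots$. Round $k$ has the level $n$ for which $k_n\le k<k_{n+1}$, where $k_1<k_2<\cdots$ are chosen below. Each learner has a *credit* $W_i$, initially zero. Call a link *short* if its lag is at most $2|X|$. Round $k$ has the following steps.

1) *Pilot.* Play at random for $\lceil\sqrt k\rceil$ stages. Let $\hat C\in\mathcal K_n$ and $\tilde C\in G_n$ be nearest, on the short links, to the empirical laws from these stages. Select the $n$-plan $(i,\xi,w,C^\circ)$ of $\tilde C$. If $G_n$ is empty, go to step 4.

2) *Test.* Play at random until the state is $s_1$, and run $\xi$ exactly $\lceil wk\rceil$ times. The test is passed if, for every $C'\in B_{n,i}$, the log likelihood ratio of $C^\circ$ to $C'$ over these runs is at least $k+\sqrt k$.

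3) *Exploitation.* If the test is passed, add $k$ to $W_i$. Play at random within the learner's set $J$ until the state of those arms is $o$. Let learner $i$ play its next $\lceil e^{W_i}\rceil$ cycles, and end the round.

4) *Fallback.* Otherwise, follow for $\lceil e^{k^{1/4}}\rceil$ stages a stationary policy that has $\Delta=0$ under $\hat C$.

Only finitely many plans occur at level $n$. Let $M_n$ bound, for these plans and all $C\in\mathcal K_n$, each of the following:

- the number of plans, their weights $w$, and their learners' constants in (4.7);
- the mean length of a run of an experiment, of a cycle, and of the passages to $s_1$ and to $o$;
- the functions $|h|$ and $|h^Z_\sigma|$;
- the sums $\sum_uP_C\{\|\hat p_u-C\|_D>\delta_{n,i}\}$, which are uniformly bounded by Lemma 2.3.

Choose $k_n$ so large that $M_n\le\log k_n$ and the following two statements hold, for all $k\ge k_n$, all $C\in\mathcal K_n$, and every history before the round.

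**(5.3)** Except with probability $e^{-k^{1/3}}$, the pilot is *accurate*. By this we mean two things. The fallback policy satisfies (4.8) with $\epsilon=1/n$ and with $\tilde h$ the function $h$ of $\hat C$. If $C\in G_n$, the selected plan is the $n$-plan of $C$.

**(5.4)** If $C\in G_n$ and its $n$-plan is selected, the test is passed except with probability $e^{-k^{1/3}}$.

To obtain (5.3), note that the difference of the laws of $(j,x,d)$ under two configurations satisfies a monic recurrence in $d$ of order $2|X|$. So configurations that agree on the short links agree on all links. By compactness, within $\mathcal K_n$ a small enough distance on the short links makes $\|\hat C-C\|$ as small as we wish. Also, the parts of $G_n$ with different plans are a positive distance apart on the short links. Accuracy therefore follows from a fixed tolerance on the empirical laws. By Lemmas 2.1 and 2.3, this tolerance is exceeded with probability at most $Ke^{-\sqrt k/K}$.

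For (5.4), on each compact part of $G_n$ the left side of (5.2) exceeds 1 by a margin uniform in $C$ and $C'$. By (2.2), the log likelihood ratio of one run, divided by the length of the run, is bounded and equicontinuous in $C'\in B_{n,i}$. Apply Chernoff's bound to the total length of the runs and to the ratios at the points of a finite net of $B_{n,i}$. For large $k$ the test fails with probability at most $Ke^{-k/K}$.

*Lemma 5.3:* Fix $C$ and $n_0$. Let $\mathcal I$ be a set of learners such that $C\in B_{n,i}$ for all $i\in\mathcal I$ and all $n\ge n_0$. Under $C$, the total length of the cycles played by learners in $\mathcal I$ has finite mean.

*Proof:* If round $k$ passes its test with some $i\in\mathcal I$, let $U_k=e^{W_i}$, using the updated credit. Otherwise let $U_k=0$. Put $Y_k=1+\sum_{k'\le k}U_{k'}$. Before round $k$, we have $e^{W_i}\le Y_{k-1}$ for every $i\in\mathcal I$. Hence $U_k\le e^kY_{k-1}$.

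The likelihood ratio of $C^\circ$ to $C$ has conditional mean at most one. So for large $k$, round $k$ passes with a learner in $\mathcal I$ with conditional probability at most $e^{-k-\sqrt k}$. Thus

$$EU_k\le e^{-\sqrt k}EY_{k-1}.$$

Each $Y_k$ is a bounded random variable and $\prod_k(1+e^{-\sqrt k})<\infty$. It follows that $\sup_kEY_k<\infty$ and $EU_k\le Ke^{-\sqrt k}$. Round $k$ contains at most $2U_k$ of the cycles in question, and for large $k$ each has conditional mean length at most $\log k$. The resulting series converges. □

*Theorem 5.1:* Assume (1.1) and (1.2). The rule above is reliable, and for almost every $C\in\mathcal C$,

$$\lim_{t\to\infty}\frac{R_t(C)}{\log t}=c(C).$$

*Proof:* By Theorem 3.1, it is enough to establish assertions A and B below.

*A: The rule is reliable.*

Fix any $C$ and $\epsilon>0$. Choose $n_0\ge1/\epsilon$ with $C\in\mathcal K_{n_0}$, and put $\mathcal I=\{i:\gamma_i(C)\ge\delta_{n_0,i}\}$. By (5.1), Lemma 5.3 applies to $\mathcal I$. Round $k$ lasts at least $e^{k^{1/4}}$ stages, so only $O(\log^4t)$ rounds begin by stage $t$.

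In rounds of level at least $n_0$, call a stage *good* if it belongs to

- a fallback following an accurate pilot, or
- a cycle of a learner $i\notin\mathcal I$ that begins with $\|\hat p_u-C\|_D\le\delta_{n_0,i}$.

We bound the mean number of other stages up to $t$. The rounds of level below $n_0$ and the learners in $\mathcal I$ contribute $O(1)$. So do the fallbacks after inaccurate pilots, since $\sum_ke^{k^{1/4}-k^{1/3}}<\infty$. By the choice of $M_n$, the pilot, test, passages and remaining cycles of round $k$ contribute $O(k\log^3k)$. The total is at most a power of $\log t$. By Markov's inequality, at least $(1-\epsilon)t$ of the first $t$ stages are good, except with probability $o(t^{\alpha-1})$.

Whether a stage is good is determined by $C$ and the past, and (4.8) holds at each good stage. The $\tilde h$ terms cancel over a complete cycle. They leave an error $O(\log t)$ for each fallback and for the last incomplete cycle. So the reward from good stages is at least $g(C)-\epsilon$ times their number, less $O(\log^5t)$, plus a martingale with increments $O(\log t)$. By Chebyshev's inequality, the martingale is below $-\epsilon t$ with probability $O(t^{-1}\log^2t)$. Rewards are nonnegative and $\epsilon$ is arbitrary, so (2.6) follows.

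*B: The rule is asymptotically efficient at almost every $C$.*

We may assume $c(C)<\infty$. By Theorem 4.2, Lemma 5.2, (5.1) and the Borel–Cantelli lemma, almost every such $C$ has the following properties. The index $i^*=i(C)$ exists, and for all large $n$,

$$C\in G_n,\qquad C\in B_{n,i}\ \text{ for every }i\text{ that does not suit }C.\tag{5.5}$$

Divide play into pieces. Each cycle is a piece. The rest of each round is one piece, which we call its *overhead*. The *loss* of a piece is $g(C)\cdot\text{length}-\text{reward}$. Stop (2.4) at the end of the piece in progress at stage $t$. Since $\Delta\ge0$, the regret $R_t(C)$ is at most a constant plus the mean total loss of the pieces begun by stage $t$.

For large $k$, by (5.3) and (5.4), round $k$ selects the $n$-plan of $C$ and passes its test, except with conditional probability $2e^{-k^{1/3}}$. By Lemma 5.2, the conditional mean loss of its overhead is at most

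$$(c(C)+1/n)k+O(\sqrt k)+Ke^{-k^{1/3}}\big(k\log^2k+e^{k^{1/4}}\big)=(c(C)+o(1))k.\tag{5.6}$$

Let $\Gamma$ be the sum of the indices of all rounds that give no credit to $i^*$. Then $E\Gamma<\infty$. Let $\kappa$ be the last round begun by stage $t$. At the start of that round $W_{i^*}\le\log t$, since a cycle takes at least one stage. Hence

$$\sum_{k_1\le k<\kappa}k\le\log t+\Gamma.$$

This gives $E\kappa=O(\sqrt{\log t})$ and $E\sum_{k\le\kappa}k\le(1+o(1))\log t$. The event $\{\kappa\ge k\}$ is known at the start of round $k$. By (5.6), the overheads therefore contribute at most $(c(C)+o(1))\log t$.

It remains to bound the cycles. At most $t$ cycles of learner $i^*$ begin by stage $t$. They form an initial segment of an uninterrupted run of that learner, so by (4.7) they contribute $\sum_{u\le t}o(1/u)=o(\log t)$. Learners that do not suit $C$ contribute $O(1)$, by (5.5) and Lemma 5.3.

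Finally, a learner $i\ne i^*$ that suits $C$ is used in a late round $k$ only if the pilot is inaccurate. The cycles it plays in that round have indices $u\le k\lceil e^{k^2}\rceil$. By (4.7), (5.3) and the Cauchy–Schwarz inequality, the mean loss from all such learners in round $k$ is at most

$$(\log k)^2e^{-k^{1/3}/2}\sum_{u\le k\lceil e^{k^2}\rceil}\frac1u.$$

This is summable in $k$, which completes the proof of B. □

## VI. EVALUATION OF THE CONSTANT

We first recover the constant of [1]. Let $Q_j=I$ and $\mathcal C=\Theta^N$, with a common reward function and $P_j=P(\theta_j)$. Let $\mu(\theta)$ be the stationary mean reward, and let $I(\theta,\theta')$ be the Kullback–Leibler rate of [1, sect. II]. Index the arms so that $\mu_j=\mu(\theta_j)$ is nonincreasing. Put $I_j=\inf\{I(\theta_j,\theta):\theta\in\Theta,\ \mu(\theta)>\mu_m\}$, with $\inf\emptyset=\infty$.

*Theorem 6.1:* For these rested arms,

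$$c(C)=\sum_{j:\,\mu_j<\mu_m}\frac{\mu_m-\mu_j}{I_j}.$$

*Proof:* Here $g=\mu_1+\dots+\mu_m$, by [1, (2.9)]. Let a flow have total mass $T$, and let $n_j\le T$ be the mass of the pairs that play $j$. By the flow equations, the last observed states at these plays have the stationary proportions of $P_j$. Hence $I(\eta,C')=\sum_jn_jI(\theta_j,\theta'_j)$ and

$$\rho(\eta)=\sum_{\mu_j>\mu_m}(T-n_j)(\mu_j-\mu_m)+\sum_{\mu_j<\mu_m}n_j(\mu_m-\mu_j).$$

For the lower bound, use finite sets $B$ whose members each raise one inferior arm above $\mu_m$.

For the upper bound, fix $n_j>1/I_j$ for the inferior arms and take $T$ large. Put $n_j=T$ if $\mu_j>\mu_m$, and share the rest of $mT$ equally among the arms of mean $\mu_m$. Independent actions with inclusion probabilities $n_j/T$ give a flow with these masses. As $T$ increases, its information against $C'$ increases to infinity, unless $C'$ changes only the matrices of inferior arms. In that case $g(C')>g(C)$ forces one of those arms above $\mu_m$, and the information exceeds 1. By compactness, one $T$ serves for all of a given $B$. □

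Under the monotonicity, log-concavity, continuity and denseness assumptions of [1], we have $I_j=I(\theta_j,\theta_m)$. So this is the constant in Theorems 3.1 and 5.1 of [1].

The next example shows how restlessness changes the formula. Let $X=\{0,1\}$, $r_j(x)=x$ and $Q_j=P_j$. Let arms $1,\dots,m$ have arbitrary unknown positive matrices. Let each arm $j>m$ be i.i.d. with unknown mean $p_j\in(0,1)$. Put $p_*=\min_{i\le m,\,x}P_i(x,1)$, and write $\operatorname{kl}$ for the Bernoulli divergence.

*Theorem 6.2:* In this family, if $p_j<p_*$ for all $j>m$, then

$$c(C)=\sum_{j>m}\frac{p_*-p_j}{\operatorname{kl}(p_j,p_*)}.$$

*Proof:* The first $m$ arms evolve independently of the rule. The conditional mean of each is always at least $p_*$. Under constant play, one of them has conditional mean exactly $p_*$ with positive frequency. So $g$ is the sum of their stationary means if and only if every $p_j\le p_*$, and it is larger otherwise.

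At $C$, each play of an arm $j>m$ costs at least $p_*-p_j$. It costs exactly this when it replaces an arm of conditional mean $p_*$. Alternatives that raise one $p_j$ just above $p_*$ give the lower bound.

For the upper bound, make only such replacements, choosing $j$ with probability proportional to a number $n_j>1/\operatorname{kl}(p_j,p_*)$. Scale the resulting flow so that arm $j$ has mass $n_j$. Then apply Lemma 5.1, with the restriction that always plays $J=\{1,\dots,m\}$ and with $D$ the links of lag one of these arms. □

Thus the lowest conditional mean of the best arms takes the place of the $m$th largest stationary mean. We also show that the constant is generically finite in the standard restless model.

*Theorem 6.3:* Let $\mathcal C$ consist of all $N$-tuples of positive stochastic matrices, with $Q_j=P_j$. For almost every pair consisting of a reward table $(r_j(x))$ and a configuration $C$, we have $c(C)<\infty$.

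*Proof:* For a proper subset $J$ of the arms, add $u$ to all rewards outside $J$. This leaves $g_J$ fixed, and $g$ is nondecreasing in $u$. On each such line, at most one point has $g=g_J$ while $g>g_J$ at all later points. By Fubini's theorem, we may therefore assume that whenever $g_J=g$, the equality survives a bonus of some $\epsilon>0$ outside $J$.

For any lags $(d_x)_{x\in X}$, consider the polynomial map $P\mapsto(P^{d_x}(x,\cdot))_x$ on matrices with unit row sums. Its derivative at $I$ multiplies row $x$ by $d_x$, so it is nonsingular almost everywhere. We may assume that all these maps are locally injective at each $P_j$.

Take the restriction of Lemma 4.1. Every arm of $J$ is played in each cycle and can show any $x$. So $\Lambda(Z)$ contains a link $(j,x,d)$ for every $j\in J$ and every $x$. By (4.2), a nearby $C'$ that agrees with $C$ on $D$ has the same matrices on $J$.

Use (2.3) at $C$ for the problem with the bonus, whose gain is still $g(C)$. Passing to $C'$ adds at most $K\|C-C'\|$ for each play outside $J$, while removing the bonus subtracts $\epsilon$. So $g(C')\le g(C)$ if $C'$ is close enough to $C$.

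The configurations that agree with $C$ on $D$ and have larger gain are therefore bounded away from $C$. By Pinsker's inequality on the links of lag one, a fixed multiple of the flow of random play has information greater than 1 against all of them. Lemma 5.1 bounds $c(C)$ by the cost of this flow. □

## VII. ISOLATED PARAMETER VALUES

Assumption (1.2) allows isolated points, so the separate treatment in [1, sects. VI and VII] is not needed here.

*Theorem 7.1:* Assume (1.1). If $\mathcal C$ is countable, with the discrete topology, some reliable rule has $R_t(C)/\log t\to c(C)$ at every $C$. For any family satisfying (1.1) and (1.2), the rule in Theorem 5.1 can be chosen so that its exceptional null set avoids any prescribed countable set.

*Proof:* In the first case, every configuration is a component of dimension zero and has positive mass, so Theorem 5.1 leaves no exceptions. In the second, adjoin a copy of each prescribed configuration as a new component. A compact subset of the enlarged family contains only finitely many copies, so (2.7) is unchanged. Apply Theorem 5.1 to the enlarged family. □
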